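# When Mixup Always Improves Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-class Gaussian model, Mixup of a fixed strength is known to improve calibration when the dimension $p$ is comparable to the sample size $n$, and to harm it when $p/n$ is small. We ask whether the strength can be chosen from the training data so that Mixup lowers the mean calibration error for every value of the unknown signal. The answer depends on $p$ and on the calibration metric, but not on $n$. For the $L^q$ calibration error, such a choice exists if and only if $p>6q/(2q-1)$. Mixup can therefore be guaranteed to help from dimension **7** for the Expected Calibration Error, and from dimension **4** for the Maximum Calibration Error. In lower dimensions, every rule that scales down the logits is harmful for some signal. The rule that succeeds is of James–Stein type and needs no validation data. For finite $q$, it also comes within $O(n^{-1/2})$ of the best Mixup strength in hindsight, uniformly in the dimension and the signal.

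## 1. Introduction

A classifier is calibrated if its confidence matches its probability of being correct. Mixup (Zhang et al., 2018) often improves calibration (Thulasidasan et al., 2019), but can also worsen it (Maroñas et al., 2020). Zhang, Deng, Kawaguchi and Zou (2022) explained both effects for Fisher's linear rule in a Gaussian model. If $p$ and $n$ are large and comparable and the signal is bounded, some Mixup strength helps. If $p/n\to0$, every fixed strength hurts.

A user has one sample size, one dimension and an unknown signal, and is free to choose the strength after seeing the data. This leads to our question: *is there a choice that helps whatever the signal is?*

The **first contribution** is a complete answer for this model and estimator. There is a critical dimension, the same for every $n\ge2$, above which such a choice exists and at or below which it does not. This is a Stein paradox for calibration, and it does not begin in dimension three.

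| Criterion | First dimension in which shrinkage can always help |
|---|---|
| Squared error of the parameter (Stein, 1956) | 3 |
| Maximum Calibration Error (MCE) | **4** |
| Root mean square calibration error ($\mathrm{ECE}_2$) | **5** |
| Expected Calibration Error (ECE) | **7** |

We also compute the leading term of the effect. It shows that for $3\le p\le9$ the classical James–Stein factor, which always improves the parameter estimate, can increase the mean ECE.

The **second contribution** is an oracle inequality. Our rule matches the best Mixup strength for the observed sample up to $O(n^{-1/2})$, with no restriction on $p$ or on the signal. One rule thus covers both the low-dimensional and the high-dimensional regime.

The **third contribution** is a closed-form rule for MCE that involves no unspecified constant.

**Outline of the paper.** Section 2 fixes notation. Section 3 determines the critical dimension, Section 4 gives the oracle inequality, and Section 5 treats MCE. Section 6 discusses limitations. All proofs are in the Appendix.

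### 1.1 Related Work

The closest work is Zhang et al. (2022). We take from it the model, the estimator, the observation that Mixup shrinks this estimator, and the formula for its calibration error. Its guarantees are asymptotic and concern a deterministic strength. Chidambaram and Ge (2024) prove that a variant of Mixup can succeed where temperature scaling fails. Wen et al. (2021) and Bouniot et al. (2023) adapt Mixup to the data and evaluate the resulting calibration experimentally.

Bai et al. (2021) and Clarté et al. (2023) compute the calibration of linear and random-feature classifiers when $p$ and $n$ grow proportionally. In that regime, Li and Sur (2025) obtain asymptotic calibration in a generalized linear model by estimating the angle between the fitted and true parameters. Our rule also estimates an alignment. We are not aware of an earlier finite-sample dominance theorem, or critical dimension, for ECE or MCE.

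Dimension three is the threshold for a normal mean under squared error (Stein, 1956; James and Stein, 1961). It remains the threshold for many invariant losses (Brown, 1966) and for predictive densities (Komaki, 2001; George et al., 2006). Berger (1980) and Brown (1980) showed that the threshold can depend on the loss. Copas (1983) proposed Stein shrinkage to correct overfitted predictions, while Van Calster et al. (2020) found in simulations that estimated shrinkage does not reliably improve calibration. Our proofs borrow two classical devices: writing a risk difference as an integral (Kubokawa, 1994), and averaging over a sequence of priors (Blyth, 1951; Brown, 1971).

## 2. Preliminaries

### 2.1 Notations

The training set is $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^p\times\{-1,1\}$, with $n\ge2$ and sample means $\bar x,\bar y$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $u_+=\max(u,0)$. When $q=\infty$ we set $1/q=0$.

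### 2.2 Mixup

Mixup forms $\tilde x_{ij}=\lambda x_i+(1-\lambda)x_j$ and $\tilde y_{ij}=\lambda y_i+(1-\lambda)y_j$ with $\lambda\sim \mathrm{Beta}(\alpha,\alpha)$. We measure its *strength* by
$$t=2\,\mathbb E[\lambda(1-\lambda)]=\frac{\alpha}{2\alpha+1}\in[0,\tfrac12].$$
The endpoints are the limits $\alpha=0$ (no mixing) and $\alpha=\infty$ (midpoints).

### 2.3 Calibration for classification

Let $\hat y$ be the predicted label of a test point and $\hat p$ its confidence. For $q\in[1,\infty]$, the population calibration error is
$$\mathrm{ECE}_q=\big\|\,\mathbb P(\hat y=y\mid\hat p)-\hat p\,\big\|_q .$$
The case $q=1$ is the ECE and the case $q=\infty$ is the MCE (Naeini et al., 2015; see Kumar et al., 2019, for general $q$).

## 3. The Critical Dimension for Calibration

### 3.1 Problem set-up

**The Gaussian model.** The label $y$ is uniform on $\{-1,1\}$, and $x\mid y\sim\mathcal N(y\theta^*,I_p)$. The signal $\theta^*\in\mathbb R^p$ is unknown. The noise level is known and normalized to one.

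**Algorithms.** A vector $\theta$ defines the classifier $\operatorname{sgn}(\theta^\top x)$, which gives label $k$ the score $1/(1+e^{-2k\theta^\top x})$. The estimators without and with Mixup are
$$\hat\theta=\frac1n\sum_i y_ix_i,\qquad \hat\theta^{mix}=\mathbb E_\lambda\frac1{n^2}\sum_{i,j}\tilde y_{ij}\tilde x_{ij}=(1-t)\hat\theta+t\,\bar x\bar y .$$
We mix a balanced sample, so that the last term vanishes. Either the classes have equal size by design, or the mirror images $(-x_i,-y_i)$ are appended before mixing, which leaves $\hat\theta$ unchanged. Let $\hat{\mathcal C}_t$ be the classifier defined by $(1-t)\hat\theta$. Its accuracy does not depend on $t$.

**Definition 3.1.** A *shrinkage rule* is a possibly randomized function $t\in[0,1)$ of the training set. It is a *Mixup rule* if $t\le1/2$. Its risk is
$$\mathrm{Risk}_q(t;\theta^*)=\mathbb E\,\mathrm{ECE}_q(\hat{\mathcal C}_t).$$
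The rule *always helps* if $\mathrm{Risk}_q(t;\theta^*)\le \mathrm{Risk}_q(0;\theta^*)$ for every $\theta^*$, with strict inequality for every $\theta^*\ne0$.

Put
$$p_q=\frac{6q}{2q-1},\qquad\text{so that}\quad p_1=6,\quad p_2=4,\quad p_\infty=3 .$$
With $R=\sqrt n\,\|\hat\theta\|$, we study the Mixup rules
$$\hat t_{a,b}=\min\Big\{\frac12,\ \frac a{R^2},\ \Big(1-\frac bR\Big)_+\Big\}.$$
The middle term is a James–Stein factor. The last term stops $R$ from being shrunk below $b$, and has no effect when $b=0$.

### 3.2 Mixup always helps above the critical dimension

**Theorem 3.1.** *Let $q\in[1,\infty]$. There is a constant $b_q$, depending only on $q$, such that for every $p>p_q$ and $n\ge2$, the rule $\hat t_{a,b}$ with $a=p-p_q$ and $b=b_q$ always helps. If $q<\infty$, the same holds with $b=0$ for all $n\ge n_q$, where $n_q$ depends only on $q$.*

For ECE, with $p\ge7$ and $n$ above an absolute constant, the prescription is
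$$\alpha=\frac{p-6}{\big(n\|\hat\theta\|^2-2(p-6)\big)_+}.$$
The proof shows more: the rule does not increase the mean calibration error even conditionally on the fitted decision boundary.

### 3.3 No rule always helps in lower dimensions

The next theorem shows that the threshold is exact, including the boundary cases $p=6$ for ECE and $p=3$ for MCE.

**Theorem 3.2.** *Let $q\in[1,\infty]$, $p\le p_q$ and $n\ge2$. For every shrinkage rule $t$ that is not almost surely zero, there is a $\theta^*$ with*
$$\mathrm{Risk}_q(t;\theta^*)>\mathrm{Risk}_q(0;\theta^*).$$

This covers Mixup tuned by cross-validation. It also covers any temperature of at least one that is computed from the training set.

### 3.4 The size of the effect

For $q<\infty$ and $r>0$, let $\pi_r$ be the law on $(0,\infty)$ with density proportional to $x^q\operatorname{sech}^{2q-1}(x)\,e^{-x^2/(2r^2)}$, and set
$$k_q(r)=2\,\mathbb E_{\pi_r}[x\tanh x].$$
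Set $k_\infty(r)=1$. By Lemma A.2, $k_q(r)\le p_q-2$, and $k_q(r)\to p_q-2$ as $r\to\infty$.

**Theorem 3.3.** *Fix $q$, $p$, $a>0$, $b\ge0$ and $r=\|\theta^*\|>0$. As $n\to\infty$,*
$$\frac{\mathrm{Risk}_q(\hat t_{a,b};\theta^*)}{\mathrm{Risk}_q(0;\theta^*)}=1-\frac{a\,\big[\,2(p-2-k_q(r))-a\,\big]}{2nr^2}+o(n^{-1}).$$

Thus $a=p-p_q$ is the best constant in the limit of a strong signal. The classical choice $a=p-2$ is harmful for large $n$ whenever $0<p-2<2k_q(r)$. For ECE and a strong signal, this means $3\le p\le9$.

**Intuition behind the results.** Fix the fitted direction, and let $M$ be the value of $R$ that would give perfect calibration. Then $R-M$ is approximately $\mathcal N((p-1)/M,1)$, so the classifier is overconfident on average. Subtracting $a/R$ has three first-order effects on the relative error, in units of $a/M^2$:

- It removes bias, which gains $p-1$.
- It makes the estimate a steeper function of $R$, which adds variance and costs $1$.
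- It moves the error toward underconfidence, which costs $k_q$.

The third cost arises because confidence saturates: logits that are too small miscalibrate more than logits that are too large by the same amount. For ECE this cost approaches $4$, so a uniform gain needs $p-1>1+4$.

## 4. The Same Rule Matches the Best Mixup Strength

A rule could always help and still help very little. The following theorem shows that ours obtains essentially all the improvement that Mixup can give.

**Theorem 4.1.** *Let $q<\infty$, $p>p_q$, $a=p-p_q$ and $0\le b\le b_q$. For every $n\ge2$ and $\theta^*\in\mathbb R^p$,*
$$\mathbb E\Big[\mathrm{ECE}_q(\hat{\mathcal C}_{\hat t_{a,b}})-\min_{0\le t\le1/2}\mathrm{ECE}_q(\hat{\mathcal C}_t)\Big]\le\frac{C_q}{\sqrt n},$$
*where $C_q$ depends only on $q$.*

The minimum is taken with knowledge of both $\theta^*$ and the sample. In the proportional regime of Zhang et al. (2022), where a suitable strength gives a gain of constant order, our rule therefore attains the largest such gain.

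## 5. An Explicit Rule for Maximum Calibration Error

The MCE depends only on the ratio of the fitted logit to the calibrated one. This allows an exact argument.

**Theorem 5.1.** *Let $q=\infty$. For every $p\ge4$ and $n\ge2$, the following Mixup rule always helps:*
$$t=\min\Big\{\frac12,\ \frac{p-3}{n\|\hat\theta\|^2+p-3}\Big\}.$$

By Theorem 3.2, no rule does so for $p\le3$.

## 6. Conclusion and Discussion

In the Gaussian model, the ratio $p/n$ affects how much Mixup can gain. Whether a gain can be guaranteed depends only on whether $p>6q/(2q-1)$.

The results concern Fisher's rule with a known noise level, and do not cover minimization of the Mixup cross-entropy. The guarantees are in expectation over the sample. We have not computed $b_q$ or $n_q$. As in Stein's problem, the impossibility theorem allows the signal to be arbitrarily large. It would be interesting to find the critical dimension with an unknown noise level, with more classes, or with pseudo-labeled data.

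# Appendix

## A. Technical Details

Write $k(m)=k_q(m)$ and $k^*=p_q-2$, so that $1+1/q\le k^*\le4$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $q$.

### A.1 Two lemmas

For $c>0$, $m\in\mathbb R$ and $V\sim\mathcal N(m,1)$, let
$$D=|\tanh(cV)-\tanh(mV)|,\qquad \mathcal E(c,m)=\tfrac12\|D\|_q\le1 .$$
Let $\mu=\sqrt n\theta^*$ and $X=\sqrt n\hat\theta\sim\mathcal N(\mu,I_p)$. Put
$$R=\|X\|,\qquad M=\mu^\top X/R,\qquad L(s,M)=\mathcal E(s/\sqrt n,M/\sqrt n).$$
When $m$ and $M$ appear together, $m=M/\sqrt n$.

**Lemma A.1.** *We have $\mathrm{ECE}_q(\hat{\mathcal C}_t)=L((1-t)R,M)$. Given $X/R$, the density of $R$ is proportional to $f(R)=R^{p-1}e^{-(R-M)^2/2}$.*

*Proof.* For a test point, $V=y\,x^\top X/R\sim\mathcal N(m,1)$. With $c=(1-t)\|\hat\theta\|$, the confidence is $(1+\tanh(c|V|))/2$, which determines $|V|$. Given $|V|$, the prediction is correct with probability $(1+\tanh(m|V|))/2$. This gives the first claim. The second follows from polar coordinates. ∎

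For $c\ne m$, write $\partial_c\mathcal E=\operatorname{sgn}(c-m)W(c,m)$. Set $W(m,m)=\frac12\|V\operatorname{sech}^2(mV)\|_q$. For $q<\infty$,
$$W(c,m)=\frac{\mathbb E[D^{q-1}|V|\operatorname{sech}^2(cV)]}{2\|D\|_q^{q-1}}>0. \tag{1}$$

Now let $q=\infty$. If $m\le0$, then $\mathcal E$ does not depend on $c$, and $W=0$. If $m>0$, let $\varphi(x)=x\operatorname{sech}^2x$, which is strictly log-concave on $(0,\infty)$. The maximizer $v>0$ of $D$ solves $\varphi(cv)=\varphi(mv)$. It is unique because $\cosh(mv)/\cosh(cv)$ is strictly monotone. The envelope theorem gives
$$W(c,m)=\frac{\varphi(cv)}{2c}=\frac{\ell(|\log(c/m)|)}{2c}. \tag{2}$$
Here $\ell(u)$ is the level at which the superlevel interval of $\varphi$ has endpoints in ratio $e^u$. The function $\ell$ is positive and decreasing. Since the interval contains the mode of $\varphi$, we have $\ell(u)=\ell(0)+O(u^2)$.

**Lemma A.2.** *The following hold for $q\in[1,\infty]$ and $c>0$.*

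*(a) $W(c,m)\le1/c$. If $q<\infty$, then $W(c,m)\le C(1+|m|)$, and $W$ has a positive limit as $(c,m)\to(0,0)$.*

*(b) $e^{m^2/(2q)}W(c,m)\le Cc^{-1-1/q}e^{(m-c)^2/2}$ and $e^{m^2/(2q)}\mathcal E(c,m)\le2e^{(m-c)^2/2}$.*

*(c) If $m>c$ and $m\ge2$, then $W(c,m)\ge e^{-2cm}/(18m^2)$.*

*(d) For $m>0$ we have $0\le k(m)\le k^*$. Uniformly in $m>0$ and $|\eta|\le1/4$,*
$$W((1+\eta)m,m)/W(m,m)=1-k(m)\eta+O(\eta^2).$$

*(e) For $m\ge1$ we have $k(m)=k^*+O(m^{-2})$ and $e^{m^2/(2q)}W(m,m)=C_0\,m^{-1-1/q}\exp(O(m^{-2}))$, with $C_0>0$.*

*(f) If $c<m$, then $W(c,m)/W(m,m)\le C(m/c)^{1+1/q}e^{(m-c)^2/2}$.*

*Proof.* We first prove (c) for all $q$. Since $D\le(m-c)|V|\operatorname{sech}^2(cV)$, formulas (1) and (2) give
$$W\ge\frac{\mathcal E}{m-c}\ge\frac{\mathbb ED}{2(m-c)}.$$
The event $1\le V\le m$ has probability at least $1/3$. On it,
$$D=\int_c^mV\operatorname{sech}^2(sV)\,ds\ge\int_c^me^{-2sm}ds\ge\frac{(m-c)e^{-2cm}}{1+2m^2}.$$
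This proves (c). For $q=\infty$ the other claims follow from (2) and $\mathcal E\le1$. Assume from now on that $q<\infty$.

(a) Hölder's inequality in (1) gives $W\le\frac12\|V\operatorname{sech}^2(cV)\|_q$, which implies both bounds. The limit follows by dominated convergence, since $D/|c-m|$ is at most $|V|$ and tends to $|V|$.

(b) The density of $|V|$ is $\sqrt{2/\pi}\,e^{-m^2/2}\cosh(mv)e^{-v^2/2}$. The Hölder bound therefore gives
$$e^{m^2/2}W^q\le C\int_0^\infty v^qe^{-cv}e^{(|m|-c)v-v^2/2}dv\le Cc^{-q-1}e^{(m-c)^2/2}.$$
For $m\le0$, the bound on $\mathcal E$ follows from $\mathcal E\le1$. For $m>0$, use $(D/2)^q\le e^{-2\min(c,m)|V|}$ and $m-2\min(c,m)\le|m-c|$. These give $e^{m^2/2}\mathcal E^q\le2e^{(m-c)^2/2}$.

(d) Substitute $x=m|V|$ and define
$$B_\eta(x)=\frac{\cosh^2x}{\cosh^2((1+\eta)x)},\qquad A_\eta=\int_0^1B_{s\eta}\,ds.$$
Then $D=|\eta|\varphi(x)A_\eta(x)$, and (1) becomes
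$$\frac{W((1+\eta)m,m)}{W(m,m)}=\frac{\mathbb E_{\pi_m}[A_\eta^{q-1}B_\eta]}{(\mathbb E_{\pi_m}A_\eta^q)^{1-1/q}} .$$
Both $A_\eta$ and $B_\eta$ lie in $[e^{-x/2},e^{x/2}]$. Their first two $\eta$-derivatives are bounded by $Cx$ and $Cx^2$ times the functions themselves.

The law $\pi_m$ is stochastically smaller than the law $\pi_\infty$ with density proportional to $x^q\operatorname{sech}^{2q-1}x$. The latter integrates $(1+x^2)e^{qx/2}$, because $q/2<2q-1$. So the denominator is bounded below and the ratio has a bounded second derivative, uniformly in $m$.

At $\eta=0$ we have $\partial_\eta B=2\partial_\eta A=-2x\tanh x$, so the first derivative of the ratio is $-k(m)$. Finally, integrating the derivative of $x^{q+1}\operatorname{sech}^{2q-1}(x)e^{-x^2/(2m^2)}$ over $(0,\infty)$ gives
$$k(m)=\frac{2\,(q+1-m^{-2}\,\mathbb E_{\pi_m}x^2)}{2q-1}\le\frac{2(q+1)}{2q-1}=k^* .$$

(e) The first claim follows from the last display. The second follows from
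$$e^{m^2/2}W(m,m)^q=C\,m^{-q-1}\int_0^\infty x^q\operatorname{sech}^{2q-1}(x)\,e^{-x^2/(2m^2)}dx .$$

(f) For $m\ge1$, combine (b) and (e). For $m<1$, we have $W(c,m)\le C$ and $W(m,m)\ge1/C$. ∎

Put $w(s,M)=n^{-1/2}W(s/\sqrt n,M/\sqrt n)$, so that $\partial_sL(s,M)=\operatorname{sgn}(s-M)\,w(s,M)$.

### A.2 Proof of Theorem 3.1

**Step 1: the gain as an integral.** Fix $M>0$ and let $\delta_\tau(R)=\max\{R-\tau/R,\,R/2\}$. Up to normalization, the conditional gain of $\hat t_{a,0}$ is
$$\Gamma(M)=\int_0^\infty[L(R,M)-L(\delta_a(R),M)]f(R)\,dR=\int_0^aJ(\tau)\,d\tau,$$
where
$$J(\tau)=\int_{\sqrt{2\tau}}^\infty\operatorname{sgn}(R-R_0)\,w(R-\tau/R,M)\,\frac{f(R)}R\,dR \tag{3}$$
and $R_0=R_0(\tau)\ge M$ solves $R_0-\tau/R_0=M$. Fubini's theorem applies because $L(\cdot,M)$ has total variation at most $2$.

Let $t_0=\tau/R_0^2=1-M/R_0$, which increases with $\tau$. If $t_0\ge1/2$, then $R_0\le\sqrt{2\tau}$ and $J(\tau)>0$.

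Suppose that $t_0<1/2$. Put
$$\kappa=p-2-\tau=k^*+a-\tau,\qquad \psi(R)=R^\tau e^{-(R-M)^2/2},\qquad F(\tau)=f(R_0)/R_0 .$$
Then $f(R)/R=R^\kappa\psi(R)$. The function $\psi$ has its mode at $R_0$, and $-(\log\psi)''=1+\tau/R^2$ is nonincreasing. Hence $\psi(R_0+u)/\psi(R_0)$ is at least $e^{-(1+t_0)u^2/2}$ for $u>0$, and at most this for $u<0$.

Substituting $R=R_0+u$, we obtain $J(\tau)\ge w(M,M)F(\tau)\,j$, where
$$j=\int_{\sqrt{2\tau}-R_0}^\infty\operatorname{sgn}(u)\,Q(u)\,e^{-(1+t_0)u^2/2}du,\qquad Q(u)=\Big(1+\frac u{R_0}\Big)^{\kappa}\frac{w(M+z,M)}{w(M,M)},$$
and $z=u\,(1+\tau/(R_0R))$. Direct differentiation also gives, for all $\tau\in[0,a]$,
$$(\log F)'(\tau)=\frac{\kappa}{R_0^2(1+t_0)}\in\Big[0,\frac{\kappa}{M^2}\Big]. \tag{4}$$

**Step 2: a bound on $j$, uniform in $n$ and $p$.** Let $M\ge1$. Lowering the exponent $\kappa$ in $Q$ can only lower $j$, so we may replace it by $\kappa'=\min(\kappa,60)\ge k^*$.

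On the range of integration, $\tau/(R_0R)\le\sqrt{t_0/2}\le1/2$. Therefore
$$|z|\le\tfrac32|u|,\qquad z^2\le\tfrac32(1+t_0)u^2,\qquad z=(1+t_0)u+O(u^2/M),$$
where the middle bound uses the Cauchy–Schwarz inequality. For $|u|\le M/6$, Lemma A.2(d) now gives
$$Q(u)=1+\beta u/M+O(u^2/M^2),\qquad\beta=\kappa'(1-t_0)-k(m)(1+t_0). \tag{5}$$

For $u<0$ we have $M+z\ge R/2$, so $M/(M+z)\le2R_0/R$. Since $\kappa'\ge1+1/q$ and $n\ge2$, Lemma A.2(f) gives
$$Q(u)\le Ce^{z^2/4}\le Ce^{3(1+t_0)u^2/8}.$$
Thus the range $u<-M/6$ contributes $O(M^{-2})$ to $j$. The range $u>M/6$ contributes a nonnegative amount.

On the remaining negative range, bound $Q$ by $1+\beta u/M+Cu^2/M^2$. Take $C$ large enough that this polynomial is nonnegative everywhere, and extend the integral to $(-\infty,0)$. Its constant term cancels the one from $0<u\le M/6$ up to $O(M^{-2})$. We obtain $j\ge2\beta/((1+t_0)M)-C/M^2$, and so
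$$\frac M2\,j\ \ge\ \min(\kappa,60)\,\frac{1-t_0}{1+t_0}-k^*-\frac CM . \tag{6}$$

**Step 3: there is $b_q\ge1$ such that $\Gamma(M)>0$ for $M\ge b_q$.**

Suppose first that $p\le62$. Then $\kappa\le60$ and $t_0=O(M^{-2})$, and (4) gives $F(\tau)/F(0)=1+O(M^{-2})$. Since $\kappa-k^*=a-\tau$, inequality (6) yields
$$\Gamma(M)\ge\frac{2w(M,M)F(0)}M\Big(\frac{a^2}2-\frac CM\Big).$$
This is positive for large $M$, because $a\ge\lfloor p_q\rfloor+1-p_q>0$.

Now suppose that $p>62$. Take $M$ so large that $C/M\le1$ in (6) and, by (4), $F$ varies by a factor of at most $2$ on $\{\tau\le a:\kappa\le60\}$. Whenever $t_0<1/2$, inequality (6) gives
$$Mj/2\ge\min(\kappa,60)/3-5.$$
So $J(\tau)>0$ if $\kappa>15$ or $t_0\ge1/2$. If $t_0\ge1/2$ at $\kappa=15$, then $J>0$ throughout. Otherwise $t_0<1/2$ for all $\kappa\ge15$. In units of $2w(M,M)/M$, the range $30\le\kappa\le60$ then contributes at least $150\min F$, while $k^*\le\kappa\le15$ contributes at least $-70\max F$. The extrema are over $k^*\le\kappa\le60$, so the sum is positive.

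In both cases the required size of $M$ depends only on $q$.

**Step 4: the rule with $b=b_q$.** This rule replaces $R$ by $\delta^b=\max\{\delta_a(R),\min(R,b)\}$.

- If $M>b$, then either $\delta^b=\delta_a$ or $\delta_a<\delta^b\le b<M$. So $L(\delta^b,M)\le L(\delta_a,M)$, and Step 3 gives a positive conditional gain.
- If $M\le b$, then $\delta^b=R$ for $R\le b$, and $M\le\delta^b<R$ for $R>b$. The conditional gain is nonnegative, and it is positive if $M>0$.

Since $\mathbb P(M>0)>0$ for $\theta^*\ne0$, the rule always helps.

**Step 5: the rule with $b=0$, for $q<\infty$.** Shrinking helps pointwise when $M\le0$, and Step 3 covers $M\ge b_q$. It remains to show that $j>0$ when $0<M<b_q$ and $t_0<1/2$.

In this case $R_0<2b_q$. Fix $\varepsilon\in(0,1)$. By Lemma A.2(a), once $n$ exceeds a constant depending on $q$ and $\varepsilon$, the ratio $w(s,M)/w(M,M)$ lies in $[1-\varepsilon,1+\varepsilon]$ for all $s\le4b_q$. Using $\kappa\ge1$, we get
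$$j\ge\int_0^{R_0}\Big[(1-\varepsilon)\frac u{R_0}-2\varepsilon\Big]e^{-(1+t_0)u^2/2}du\ge R_0\Big[\frac{1-\varepsilon}2e^{-3b_q^2}-2\varepsilon\Big].$$
This is positive for a small $\varepsilon$ depending only on $q$. ∎

### A.3 Proof of Theorem 3.2

In this proof, constants may also depend on $n$ and $p$. Suppose that a rule $t$, not almost surely zero, has risk at most $\mathrm{Risk}_q(0;\theta^*)$ for every $\theta^*$. Let $\delta=(1-t)R$.

**Step 1: averaging over signals.** Since $X$ is sufficient, the law of $\delta$ given $X$ does not depend on $\theta^*$. Let $\Lambda$ be the joint measure of $(R,\delta)$ when $X$ has Lebesgue measure, scaled so that its $R$-marginal is $R^{p-1}dR$. By assumption, $\Lambda\{\delta<R\}>0$. Define
$$\Delta(M)=\int[L(\delta,M)-L(R,M)]\,e^{RM-R^2/2}\,d\Lambda .$$
For $\xi>0$, integrate the risk inequality against $e^{\|\mu\|^2/2}(\xi-\|\mu\|^2)_+^{(7-p)/2}d\mu$. This is a finite measure because $p\le6$. For fixed $X$, integrate out the $p-1$ coordinates of $\mu$ orthogonal to $X$. The result is
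$$\int_{\mathbb R}(\xi-M^2)_+^3\,\Delta(M)\,dM\le0\qquad\text{for all }\xi>0. \tag{7}$$

**Step 2: shrinkage at bounded $R$ is harmful for large signals.** Choose $R_1\ge1$ with $\Lambda\{\delta<R\le R_1\}>0$, and large enough for Step 5. Let $\Delta_1$ be the part of $\Delta$ that comes from $R\le R_1$. It is bounded below, and its integrand is nonnegative for $M\ge R_1$. For large $M$, Lemma A.2(c) and $n\ge2$ give
$$[L(\delta,M)-L(R,M)]\,e^{RM}\ge\frac1{CM^2}\int_\delta^Re^{(R-s)M}ds .$$
By Fatou's lemma, $\Delta_1(M)\to\infty$ as $M\to\infty$. A second application of Fatou's lemma shows that
$$I(\xi)=\int(\xi-M^2)_+^3\Delta_1(M)\,dM=\xi^{7/2}\int_{-1}^1(1-v^2)^3\Delta_1(v\sqrt\xi)\,dv$$
is positive for all $\xi$ beyond some $\xi_1$.

**Step 3: a family of priors.** Let $\nu=k^*-1-1/q\ge0$ and $\gamma=1-1/(nq)\ge1/2$. For $0<\varepsilon\le1\le T$, put
$$\omega(\xi)=(1+\xi)^{-(\nu+\varepsilon)/2}\,(1+\xi/T^2)^{-4}\exp\{-(1+\xi)^{-1/4}\},$$
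$$h(M)=\int_0^\infty z^3e^{-\gamma z/2}\,\omega(M^2+z)\,dz .$$
Uniformly in $\varepsilon$ and $T$, the function $h$ is bounded above and locally bounded away from zero. All constants below are uniform in $\varepsilon$ and $T$ unless marked otherwise. We can write
$$\int_{\xi_1}^\infty(\xi-M^2)_+^3\,e^{-\gamma\xi/2}\omega(\xi)\,d\xi=e^{-\gamma M^2/2}h(M)\chi(M),$$
where $\chi(M)$ is the probability of $[\xi_1,\infty)$ under the density proportional to the integrand. These densities have a monotone likelihood ratio in $M^2$. Hence $\chi$ is even, takes values in $[0,1]$, and is nondecreasing in $|M|$. We use no other property of $\chi$, so the choice of $R_1$ in Step 5 does not depend on $\xi_1$.

Multiply (7) by $e^{-\gamma\xi/2}\omega(\xi)$ and integrate over $\xi\ge\xi_1$. The part $I(\xi)$ contributes at least a constant $I_0>0$, because $\omega$ is smallest at $\varepsilon=T=1$. Using $e^{(1-\gamma)M^2/2}=e^{m^2/(2q)}$, we obtain
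$$0\ge I_0+\int_{R>R_1}\int_\delta^RK(s,R)\,ds\,d\Lambda, \tag{8}$$
where
$$K(s,R)=\int_{\mathbb R}\operatorname{sgn}(M-s)\,G(s,M)\,\chi(M)\,e^{-(M-R)^2/2}dM,\qquad G(s,M)=e^{m^2/(2q)}w(s,M)h(M).$$

To justify the interchange of integrals, note that the term $L(\delta,M)$ is nonnegative. The term $L(R,M)$ is integrable, because Lemma A.2(b) gives $e^{m^2/(2q)}L(R,M)\le2e^{(M-R)^2/4}$, while $h(M)\le C_T(1+|M|)^{-8}$ and $p\le6$. For fixed $(R,\delta)$, Lemma A.2(b) also permits exchanging the integrals in $s$ and $M$.

**Step 4: folding.** Let $0<s\le R$ and $R\ge1$. Then $K=\int_0^\infty\chi\,\Phi\,dM$, where
$$\Phi(M)=\big[\operatorname{sgn}(M-s)\,G(s,M)-e^{-2RM}G(s,-M)\big]e^{-(M-R)^2/2}.$$
For $M>\max(s,2\sqrt n)$, Lemma A.2(c) gives $e^{2RM}w(s,M)\ge e^M/(CM^2)$. Also $w(s,-M)\le C(1+M)$, by Lemma A.2(a) if $q<\infty$ and trivially if $q=\infty$. So for a large constant $s_0\ge36$,
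$$\Phi(M)\ge\tfrac12G(s,M)\,e^{-(M-R)^2/2}\qquad\text{for }M>\max(s,s_0). \tag{9}$$
We take $s_0$ large enough for Step 6 as well.

**Step 5: the case $s<s_0$.** Let $R\ge3s_0$. Using $w(s,M)\le1/s$ on $0<M<s$, we see that the negative part of $\Phi$ has integral at most $Ce^{-(R-s_0)^2/2}$ over $[0,s_0]$. By (9) and Lemma A.2(c), the integral of $\Phi$ over $[2s_0,3s_0]$ is at least $C^{-1}e^{-(R-2s_0)^2/2}$. Since $\chi$ is monotone,
$$K(s,R)\ge\chi(s_0)\big[C^{-1}e^{-(R-2s_0)^2/2}-Ce^{-(R-s_0)^2/2}\big].$$
This is nonnegative for all $R>R_1$ if $R_1$ is large.

**Step 6: the case $s\ge s_0$.** By (9), $\Phi$ has the sign of $M-s$, so $K\ge\chi(s)\int_0^\infty\Phi$. Put $d=R-s\ge0$, $u=M-s$ and $P(u)=G(s,s+u)/G(s,s)$. Since $\operatorname{sgn}(u)e^{ud}\ge\operatorname{sgn}(u)+d\,u_+$, we get
$$K(s,R)\ge\chi(s)\,G(s,s)\,e^{-d^2/2}\int_{\mathbb R}\big(\operatorname{sgn}(u)+d\,u_+\big)P(u)\,e^{-u^2/2}du. \tag{10}$$

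We next expand $P$. The $i$-th derivative of $\log\omega$ is $O((1+\xi)^{-i})$ for $i=1,2$. Hence, for large $M$, $h(M)$ equals a fixed constant times $\omega(M^2)(1+O(M^{-2}))$. For $|u|\le s/5$, Lemma A.2(d) and (e) now give
$$P(u)=1+\beta(s)\frac us+O\Big(\frac{1+u^2}{s^2}\Big),\qquad \beta(s)=k^*-\Big(1+\frac1q\Big)+s\frac{d}{ds}\log\omega(s^2).$$
The three terms of $\beta(s)$ come from $w(s,M)/w(M,M)$, from $e^{m^2/(2q)}w(M,M)$, and from $h(M)$. By the choice of $\omega$,
$$\beta(s)\ge\tfrac14s^{-1/2}-\zeta(s),\qquad\zeta(s)=\varepsilon+\frac{8s^2}{T^2+s^2}\le9 .$$

For all $u$, Lemma A.2(b) and the bound $G(s,s)\ge s^{-13}/C$ give $P(u)\le Cs^{13}e^{u^2/4}$. So the range $|u|>s/5$ contributes $O(s^{-2})$ to each of the next two integrals. For large $s_0$,
$$\int\operatorname{sgn}(u)Pe^{-u^2/2}du\ge\frac{2\beta(s)}s-\frac C{s^2}\ge-\frac{2\zeta(s)}s,\qquad\int u_+Pe^{-u^2/2}du\ge\frac12 .$$

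By (10), $K(s,R)$ can be negative only if $d<4\zeta(s)/s\le1$. In that case $s\ge R/2$ and $d\le8\zeta(R)/R$. Since $G(s,s)\le Cs^{-k^*-\varepsilon}$, we then have $K\ge-CR^{-k^*-1-\varepsilon}\zeta(R)$. Together with Step 5, this gives
$$\int_\delta^RK(s,R)\,ds\ge-C\,R^{-p_q-\varepsilon}\,\zeta(R)^2\qquad\text{for all }R>R_1,\ 0<\delta\le R.$$

**Step 7: the contradiction.** Insert this bound in (8) and use $p\le p_q$:
$$I_0\le C\int_1^\infty R^{-1-\varepsilon}\zeta(R)^2\,dR .$$
As $T\to\infty$, the right side tends to $C\varepsilon$ by dominated convergence. Letting $\varepsilon\to0$ contradicts $I_0>0$. ∎

### A.4 Proof of Theorem 3.3

Here constants may depend on $p,a,b$ and $r$. Both $|R-M|$ and $|R-\|\mu\||$ are at most $\|X-\mu\|$. So the event
$$\{r/2\le m\le r,\ |R-M|\le M/8\}$$
fails with probability exponentially small in $n$. Since $L\le1$, we may restrict both risks to this event. On it, $\hat t_{a,b}=a/R^2$ for large $n$.

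Condition on $M$, and restrict the integral (3) to $|R-M|\le M/8$. The expansion (5) holds for any bounded exponent, in particular for $\kappa=p-2-\tau$. Moreover,
$$t_0=O(M^{-2}),\qquad F(\tau)=\frac{f(M)}M\big(1+O(M^{-2})\big),\qquad\frac{\psi(R_0+u)}{\psi(R_0)}=e^{-u^2/2}\big(1+O(u^2/M^2)\big).$$
The restricted integral therefore equals
$$\frac{2w(M,M)f(M)}{M^2}\big[\,p-2-\tau-k(m)+O(M^{-1})\,\big].$$
Integrating over $0\le\tau\le a$, the restricted gain is
$$\frac{2w(M,M)f(M)}{nm^2}\Big[a\,(p-2-k(m))-\frac{a^2}2+O(M^{-1})\Big].$$
By Lemma A.2(d), the restricted integral of $L(R,M)f(R)$ is $2w(M,M)f(M)(1+O(M^{-1}))$.

Finally, $f(M)/\int f\to(2\pi)^{-1/2}$. The functions $\sqrt n\,w(M,M)=W(m,m)>0$ and $k(m)$ are continuous on $[r/2,r]$, and $m\to r$ in probability. Averaging over $M$ and taking the ratio proves the theorem. ∎

### A.5 Proof of Theorem 4.1

The best value of $(1-t)R$ is the projection $\delta^*$ of $M$ onto $[R/2,R]$. Our rule uses a value $\delta^b$ within $b$ of the projection of $R-a/R$ onto the same interval. Let
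$$Z=R-M-\frac{p-1}R=-\frac{f'(R)}{f(R)}.$$
Projections are contractions and $p-1-a\le5$, so
$$|\delta^b-\delta^*|\le|Z|+5/R+b_q .$$
Since $p\ge4$, we have $\mathbb ER^{-2}\le1/(p-2)$. Integration by parts, conditionally on $M$, gives
$$\mathbb EZ^2=1+(p-1)\,\mathbb ER^{-2}\le5/2.$$
Hence $\mathbb E(\delta^b-\delta^*)^2\le C$.

For $s\in[R/2,R]$, Lemma A.2(a) gives
$$\sqrt n\,w(s,M)\le C\big(1+(|M|-R)_+\big).$$
To see this, use $W\le1/c$ if $R\ge\sqrt n$, and $W\le C(1+|m|)$ otherwise.

When $\mu^\top x\ge0$, the density of $X$ at $-x$ is at most its density at $x$. Therefore
$$\mathbb E(|M|-R)_+^2\le2\,\mathbb E(M-R)_+^2\le2\,\mathbb EZ^2\le5 .$$
The Cauchy–Schwarz inequality now yields $\mathbb E[L(\delta^b,M)-L(\delta^*,M)]\le C/\sqrt n$. ∎

### A.6 Proof of Theorem 5.1

If $M\le0$, the MCE does not depend on $t$. Fix $M>0$. For $0\le\tau\le p-3$, let
$$g_\tau(R)=\log\frac{R^3}{R^2+\tau},\qquad\delta_\tau(R)=\max\{e^{g_\tau(R)},R/2\}.$$
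Then $\delta_0(R)=R$, and $\delta_{p-3}(R)$ is the value used by the rule. The function $g_\tau$ is increasing and concave. Let $R_0$ solve $g_\tau(R_0)=\log M$, and put $\psi(R)=R^{p-3}e^{-(R-M)^2/2}$.

By (2) and $\partial_\tau g_\tau=-1/(R^2+\tau)$, the conditional gain is a positive multiple of $\int_0^{p-3}J(\tau)\,d\tau$, where
$$J(\tau)=\int_{\sqrt\tau}^\infty\operatorname{sgn}(R-R_0)\;\ell\big(|g_\tau(R)-g_\tau(R_0)|\big)\;\frac{R^2}{R^2+\tau}\;\psi(R)\,dR .$$

For $0<u<R_0$, we compare the three positive factors at $R_0+u$ and at $R_0-u$. The first is no smaller at $R_0+u$, because $g_\tau$ is increasing and concave and $\ell$ is decreasing. The second is nondecreasing in $R$. For the third, $R_0-M\le\tau/R_0$ gives
$$\log\frac{\psi(R_0+u)}{\psi(R_0-u)}=(p-3)\log\frac{R_0+u}{R_0-u}-2u(R_0-M)>\frac{2u\,(p-3-\tau)}{R_0}\ge0 .$$
Every negative value of the integrand is thus outweighed by the value at its reflection about $R_0$. Hence $J(\tau)>0$. Since $\mathbb P(M>0)>0$ for $\theta^*\ne0$, the rule always helps. ∎
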